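# Generalization from Neighbor Distances and Average Slopes of Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds that relate generalization to the dimension of an embedding typically multiply a Wasserstein convergence rate by a worst-case Lipschitz constant. We replace both factors by quantities computed from the training inputs and an unlabeled sample: a weighted sum of nearest-neighbor distances, and an average slope of the predictor between neighbors. Given the average slope, the Lipschitz constant enters only through the square root of its logarithm, and this dependence is optimal. The bound holds for every learning algorithm and sample size, provided the reference embedding is fixed independently of the sample. We also show that neighbor distances determine the expected Wasserstein error of every distribution within one logarithmic factor. The resulting dimension never exceeds the upper Wasserstein dimension and can be half as large.

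## 1. Introduction

Networks with far more parameters than examples often predict well, and parameter counts say little about why. An alternative is to study the distribution of a network's embeddings. Yu et al. (2026) proved that, for a fixed network $F$ with layers $0,\dots,L$ and for large $n$, with probability $1-\delta$,

$$
R(F)-\hat R_n(F)\lesssim\min_k\Big\{\bar L_kC_k\,n^{-1/(d_k^*+\epsilon)}+M\,\mathbb E\|Y-F_k^*(Z_k)\|_1+(\bar L_kD_k+M)\sqrt{\tfrac1n\log\tfrac{2(L+1)}\delta}\Big\}.\tag{1}
$$

Here $d_k^*$ and $D_k$ are the upper Wasserstein dimension and the diameter of the embedding $Z_k$, and $M$ bounds the loss gradient. The factor $\bar L_k$ combines the Lipschitz constants of the network tail and of the Bayes predictor $F_k^*$.

The middle term of (1) does not vanish, but it is known how to avoid it. For a predictor independent of the sample, Hoeffding's inequality gives $O(n^{-1/2})$ in every dimension. For a tail trained on a fixed encoder, Chuang et al. (2021) give a bound whose leading term is a Lipschitz constant times an expected Wasserstein distance. That product is the benchmark to improve. Its first factor is hard to compute and is set by the steepest point of the predictor.

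We prove that, for any learning algorithm,

$$
|R(F)-\hat R_n(F)|\lesssim\min_k\ \bar\sigma_k\sqrt{1+\log(\sigma_k^{\max}/\bar\sigma_k)}\;\Gamma_k+O(n^{-1/2}).
$$

The term $\Gamma_k$ is a sum of neighbor distances in a reference embedding. The numbers $\bar\sigma_k$ and $\sigma_k^{\max}$ are the mean and the largest slope observed between neighbors.

The paper makes three contributions.

1. **A bound with average slopes** (Theorem 4.1). It needs no continuity of the predictor or of the Bayes rule. It can be $O(\sqrt{\log n/n})$ when the Lipschitz–Wasserstein product is bounded below by a constant.
2. **The correct dimension** (Theorem 4.2 and Corollary 4.3). We replace $d^*$ by a nearest-neighbor dimension that equals the true Wasserstein exponent. We also remove a factor $\sqrt{\log n}$ from the characterization of the Wasserstein error by Boedihardjo (2025).
3. **Lower bounds** for both the geometric factor and the slope factor (Section 5).

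## 2. Related Works

**Transport-Based Bounds.** Chuang et al. (2021) use class-conditional transport costs in feature space. Hou et al. (2023) use local Lipschitz constants on a fixed partition. They pay for the number of cells, and their deviation term keeps a global Lipschitz constant.

**Robustness and Average Smoothness.** Robustness bounds use a single partition (Xu and Mannor, 2012; Kawaguchi et al., 2022), and Than et al. (2024) allow averages within its cells. There the sampling error of the cell frequencies is multiplied by the size of the loss. We use all scales, and multiply the error at each scale by the variation observed at that scale. Ashlagi et al. (2021) introduced learning bounds for average Lipschitz smoothness, with rates that depend on a doubling dimension. Variation over a neighbor graph also underlies total-variation regression, under density assumptions (Padilla et al., 2020). We need neither kind of assumption.

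**Wasserstein Convergence and Intrinsic Dimension.** The rate in (1) is due to Dudley (1969) and Weed and Bach (2019). The closest result to our Theorem 4.2 is by Boedihardjo (2025). He characterizes the expected error through uniform quantization within a factor $O(\log^{3/2}n)$, and so identifies its exponent. Genans and Wintenberger (2026) estimate dimension from nearest-neighbor distances, assuming that quantization and sampling errors have matching rates.

**Techniques.** Our partitions are a version of the greedy constructions of Mettu and Plaxton (2003) and Chan et al. (2006). Chaining by composed averaging operators appears in Bednorz (2006). Audibert and Bousquet (2007) combine chaining with relative entropy and a second sample. Upgrading a constant-probability penalized bound by concentration follows Bellec et al. (2018).

## 3. Preliminaries

### 3.1 Samples and Risks

Let $N=2n$ and let $(x_i,y_i)_{i\le N}$ be i.i.d. The first $n$ pairs form the training set $S$. The remaining labels are never observed. We call $x_1,\dots,x_N$ the *pool*, and write

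$$
R(F)=\mathbb E_{(X,Y)}\,\ell(F(X),Y),\qquad \hat R_n(F)=\frac1n\sum_{i\le n}\ell(F(x_i),y_i).
$$

*Reference encoders* $\phi_0,\dots,\phi_L$ map inputs to separable metric spaces. When one encoder is under discussion we drop its index. We then write $d$ for the metric, $z_i=\phi(x_i)$, $\mu$ for the law of $z_1$, and $\hat\mu_m$ for the empirical measure of $z_1,\dots,z_m$.

### 3.2 Neighbor Distances and Slopes

Put $J=\lceil\log_4n\rceil$ and $q_j=\min(4^j,n)$ for $0\le j\le J$.

**Definition 3.1 (Neighbor complexity).** Let $r_j(i)$ be the $q_j$-th smallest of the distances $d(z_i,z_l)$, $l\ne i$. Set

$$
\bar r_j=\frac1N\sum_{i\le N}r_j(i),\qquad \Gamma=\sum_{j=0}^J2^{-j}\bar r_j,\qquad A=\max_j2^{-j}\bar r_j .
$$

**Definition 3.2 (Centers).** For each $j$, scan the pool in increasing order of $r_j$. Accept $i$ as a center if $d(z_i,z_c)>2r_j(i)$ for every earlier center $c$. When the scan is finished, let $c_j(i)$ be the center nearest to $z_i$. All ties are broken by independent uniform tags attached to the pool points.

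By construction, $d(z_i,z_{c_j(i)})\le2r_j(i)$.

**Definition 3.3 (Effective slope).** For vectors $g_1,\dots,g_N$ in a Euclidean space, define slopes and probability weights by

$$
\sigma_{ji}=\frac{\|g_i-g_{c_j(i)}\|}{2r_j(i)},\qquad w_{ji}=\frac{2^{-j}r_j(i)}{N\Gamma}.
$$

With $\bar\sigma=\mathbb E_w\sigma$, set

$$
\kappa=\mathbb E_w\Big[\frac\sigma{\bar\sigma}\log\frac\sigma{\bar\sigma}\Big],\qquad \Lambda(g)=\bar\sigma\sqrt{1+\kappa}.
$$

We read $0/0$ as $0$. If some slope is infinite, set $\Lambda=\Lambda\Gamma=\infty$. If all slopes vanish, set $\Lambda=0$.

**Remark.** Bounding $\log(\sigma/\bar\sigma)$ by its maximum, or by $\sigma/\bar\sigma-1$, gives

$$
\Lambda\le\bar\sigma\sqrt{1+\log(\sigma^{\max}/\bar\sigma)},\qquad \Lambda\le(\mathbb E_w\sigma^2)^{1/2}\le\sigma^{\max}.\tag{2}
$$

If $g_i$ is a $\lambda$-Lipschitz function of $z_i$, then $\sigma^{\max}\le\lambda$.

### 3.3 Two Notions of Dimension

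**Definition 3.4 (Upper Wasserstein dimension).** Let $\mathcal N_\epsilon(\mu,\tau)$ be the least number of sets of diameter at most $\epsilon$ whose union has mass at least $1-\tau$. Then

$$
d^*(\mu)=\inf\Big\{\beta>2:\ \limsup_{\epsilon\to0}\frac{\log\mathcal N_\epsilon(\mu,\epsilon^{\beta/(\beta-2)})}{\log(1/\epsilon)}\le\beta\Big\}.
$$

Write $W_1$ for the 1-Wasserstein distance. On a compact space, $\mathbb EW_1(\mu,\hat\mu_n)=O(n^{-1/\beta})$ for every $\beta>d^*(\mu)$ (Weed and Bach, 2019, Theorem 1).

**Definition 3.5 (Nearest-neighbor dimension).** For $Z,Z_1,Z_2,\dots$ i.i.d. from $\mu$, let

$$
\rho(m)=\mathbb E\min_{i\le m}d(Z,Z_i),\qquad d^{\rm nn}(\mu)=\inf\{\beta>2:\rho(m)=O(m^{-1/\beta})\}.
$$

### 3.4 Standing Assumptions

All maps are measurable.

**Assumption 3.6 (Independent reference).** The encoders $\phi_k$ are fixed independently of the $N$ pairs.

They may be the layers of a fixed network, as in (1), a frozen backbone, or a checkpoint saved before fine-tuning.

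**Assumption 3.7 (Factorized loss).** Up to an additive constant, $\ell(u,y)=\langle\Psi(u),\psi(y)\rangle$ in a Euclidean space, with $\|\psi(y)\|\le1$.

Every loss on a finite label set has this form, with $\psi$ the one-hot encoding. This includes the zero-one loss. For cross-entropy with hard or soft labels, one can take

$$
\Psi(u)=\sqrt2\,\Big(\log\sum_ce^{u_c},\,-u\Big),\qquad \psi(y)=(1,y)/\sqrt2 .
$$

This $\Psi$ is 2-Lipschitz for any number of classes. Squared loss with $\|y\|\le1$ is covered by $\psi(y)=(1,y,\|y\|^2)/\sqrt3$.

## 4. Main Theoretical Results

### 4.1 A Generalization Bound with Average Slopes

**Theorem 4.1.** Suppose Assumptions 3.6 and 3.7 hold. Let $F$ be the output of any, possibly randomized, algorithm run on $S$. Put $g_i=\Psi(F(x_i))$ and $\bar g=\frac1N\sum_ig_i$. Suppose the values $\ell(F(x),y)$ lie in an interval of length $B(F)$, which may depend on $S$. Then for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

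$$
|R(F)-\hat R_n(F)|\le32\min_{0\le k\le L}\Lambda_k(g)\,\Gamma_k+\frac{4\|\bar g\|}{\sqrt n}+\frac{B(F)}{\sqrt n}\Big(2+3\sqrt{\log\tfrac{L+3}\delta}\Big).\tag{3}
$$

**Remarks.**

- **Observed sensitivity.** Computing $\Lambda_k$ takes only predictions and distances on the pool. No Lipschitz constant has to be estimated, a difficulty that Yu et al. list as open. By (2), $\Lambda_k$ is never larger than the Lipschitz constant of $\Psi\circ F$ in the $k$-th embedding.
- **No Bayes term.** Label noise leaves no residual error, and $\Lambda_k\Gamma_k$ is computed without labels.
- **Arbitrary training.** The predictor need not factor through any $\phi_k$. All of its layers may be trained on $S$.
- **Final layer.** For a linear head $W$ on a frozen Euclidean embedding with cross-entropy loss, the first term is at most $64\|W\|_{\rm op}\Gamma$.

### 4.2 Neighbor Distances and Wasserstein Convergence

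Let $b_m(\mu)=\inf_{v_1,\dots,v_m}W_1(\mu,\frac1m\sum_i\delta_{v_i})$ be the uniform quantization error.

**Theorem 4.2.** Let $\mu$ have a finite first moment on a separable metric space.

**(a)** For every $n$,
$$
\frac{\mathbb E\Gamma}{256(J+1)}\le\frac{\mathbb EA}{256}\le\mathbb EW_1(\mu,\hat\mu_n)\le16\,\mathbb E\Gamma .
$$

**(b)** We have $\mathbb E\Gamma\le2\sum_j2^{-j}\rho(\lfloor n/q_j\rfloor)$. In particular, if $\beta>2$ and $\rho(m)\le a\,m^{-1/\beta}$ for all $m\le n$, then
$$
\mathbb E\Gamma\le\frac{3a}{1-2^{2/\beta-1}}\,n^{-1/\beta}.
$$
Moreover, $d^{\rm nn}(\mu)=\inf\{\beta>2:\mathbb EW_1(\mu,\hat\mu_n)=O(n^{-1/\beta})\}$. Hence $d^{\rm nn}\le d^*$ on compact spaces.

**(c)** For a universal $c>0$,
$$
\mathbb EW_1(\mu,\hat\mu_n)\ge c\max_{m\le n}\sqrt{m/n}\;b_m(\mu).
$$

**Remark.** Boedihardjo (2025, Theorem 1.3) proves (c) for dyadic $m$ with $1/(22\sqrt{\log 2n})$ in place of $c$. His upper bound is five times the corresponding dyadic sum. Part (c) narrows the gap between the two from $O(\log^{3/2}n)$ to $O(\log n)$.

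### 4.3 Simplification for Lipschitz Tails

The next statement compares directly with (1). It needs neither unlabeled data nor Assumption 3.7.

**Corollary 4.3.** Suppose Assumption 3.6 holds and the embedding spaces are compact. For outputs in the Euclidean ball of radius $b$ in $\mathbb R^C$, let the loss be $M$-Lipschitz in its first argument, with values in an interval of length $B$. Fix $\lambda_0,\dots,\lambda_L$. With probability at least $1-\delta$, for every $k$ and every $\lambda_k$-Lipschitz tail $G$ into that ball,

$$
R(G\circ\phi_k)-\hat R_n(G\circ\phi_k)\le M\sqrt C\Big(46\,\lambda_k\,\mathbb E\Gamma_k+\frac{6b}{\sqrt n}\Big)+B\sqrt{\frac{\log((L+1)/\delta)}{2n}} .
$$

For fixed $\delta$ and any $\epsilon>0$, the right side is $O(n^{-1/(d_k^{\rm nn}+\epsilon)})$.

**Summary.** Relative to (1), Corollary 4.3 removes both appearances of the Bayes predictor and lowers $d^*$ to $d^{\rm nn}$. Theorem 4.1 also lowers the Lipschitz constant to the effective slope. All proofs are in Appendix A.

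## 5. Examples and Lower Bounds

In this section, labels are fair signs independent of the inputs and $\ell(u,y)=-uy$. Every bounded predictor then has $R=0$. The letters $c,c'$ denote positive universal constants.

### 5.1 The Geometric Factor Is Needed for Every Distribution

**Proposition 5.1.** Let $\mu$ be any distribution on a compact space of diameter $D$. Let $\mathcal L$ be the set of 1-Lipschitz tails with values in $[-D,D]$. Then

$$
\mathbb E\sup_{f\in\mathcal L}\big(R(f\circ\phi)-\hat R_n(f\circ\phi)\big)\ge\frac{\mathbb EA}{128}\ge\frac{\mathbb E\Gamma}{128(J+1)}.
$$

If $\rho(m)\asymp m^{-1/\beta}$ with $\beta>2$, the left side and $\mathbb E\Gamma$ both have order $n^{-1/\beta}$.

### 5.2 The Exponent Can Double

**Proposition 5.2.** For every integer $p\ge5$ there is a distribution on $([0,1]^p,\|\cdot\|_1)$ with $d^*=p$ and $\mathbb E\Gamma=O(n^{-2/p})$.

For this embedding, the rate $n^{-1/(p+\epsilon)}$ in (1) improves to $n^{-2/p}$.

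### 5.3 The Slope Factor Is Optimal

**Proposition 5.3.** Let $s\ge2$ divide $m$, and let $\mu$ be uniform on $m$ points at mutual distance 1. Put $\theta=s^{-1}\sqrt{m/n}$. There is an algorithm whose output $F$ is $\{0,1\}$-valued with Lipschitz constant 1, such that for all $n\ge2m$,

$$
\mathbb E[\bar\sigma\Gamma]\le c'\theta,\qquad \mathbb E[\Lambda\Gamma]\le c'\theta\sqrt{\log s}.
$$

For all $n$ large enough in terms of $m$,

$$
\mathbb E[R(F)-\hat R_n(F)]\ge c\,\theta\sqrt{\log s}.
$$

When $m\gg s^2$, the last two terms of (3) are negligible here. So (3) is attained up to a constant. It also becomes false if $\Lambda$ is replaced by any fixed multiple of $\bar\sigma$, as one sees by integrating over $\delta$ and letting $s$ grow.

Now take $m=s^2$ and $n=2m$. For fixed $\delta$, the right side of (3) has expectation $O(\sqrt{\log n/n})$. In contrast,

$$
\operatorname{Lip}(F)\,\mathbb EW_1(\mu,\hat\mu_n)\ge\rho(n)=(1-1/m)^{2m}\ge1/16 .
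$$

## 6. Discussion and Conclusion

Assumption 3.6 cannot be dropped. In the setting of Section 5, take nonatomic inputs, and let $F$ return $y_i$ at each training input and $0$ elsewhere. Its generalization gap is 1. If $F$ were its own reference embedding, only three embedded values would occur. We would then have $\Lambda\le1$ and $\bar r_j\le3\cdot4^j/n$, so $\Gamma\le12/\sqrt n$.

**Limitations.** The bounds in Theorem 4.2(a) can differ by a factor of order $\log n$. When slopes are nearly uniform, a Lipschitz–Wasserstein bound may therefore be smaller than (3). We have not optimized the constants and report no experiments.

**Conclusion.** Relative to an independent embedding, the generalization gap of any learned predictor is controlled by the distances between neighbors and the average slope across them. Both can be measured without test labels.

## Appendix A. Supplement of Theoretical Results

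**Roadmap.** A.1 collects tools, and A.2 decomposes the gap over scales. A.3 proves Theorem 4.1. A.4 proves Theorem 4.2 and Corollary 4.3, and A.5 proves the results of Section 5.

### A.1 Preliminaries

Throughout, $\varepsilon_i$ and $\varepsilon_{ic}$ are independent fair signs, and $\mu f=\int f\,d\mu$. We use Hoeffding's inequality, the duality $W_1(\mu,\nu)=\sup_{\operatorname{Lip}f\le1}(\mu f-\nu f)$, and the facts below. For the first four, see Boucheron et al. (2013).

- **Bounded differences.** Suppose changing one of $n$ independent arguments changes $V$ by at most $h$. Then each of $V-\mathbb EV\ge u$ and $\mathbb EV-V\ge u$ has probability at most $e^{-2u^2/(nh^2)}$, for $u\ge0$.
- **Entropy inequality.** $\mathbb E_\nu U\le\mathrm{KL}(\nu\|w)+\log\mathbb E_we^U$.
- **Khintchine's inequality.** $\mathbb E|\sum_i\varepsilon_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$.
- **Symmetrization.** Let $U=\mathbb E\sup_f|\sum_i(f(z_i)-\mu f)|$. Then $\mathbb E\sup_f|\sum_i\varepsilon_i(f(z_i)-\mu f)|\le2U$. Also $\mathbb E\sup_f\sum_i(\mu f-f(z_i))\le2\,\mathbb E\sup_f\sum_i\varepsilon_if(z_i)$.
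- **Vector contraction** (Maurer, 2016). For $M$-Lipschitz functions $h_i$ on Euclidean $\mathbb R^C$, we have $\mathbb E\sup_G\sum_i\varepsilon_ih_i(G(z_i))\le\sqrt2M\,\mathbb E\sup_G\sum_{i,c}\varepsilon_{ic}G_c(z_i)$.

**Lemma A.1.** If $\sum_i\|v_i\|^2\le1$ and $\eta=\|\sum_i\varepsilon_iv_i\|$, then $\mathbb E\eta^2\le1$ and $\mathbb Ee^{\eta^2/4}\le\sqrt2$.

*Proof.* The first claim follows from orthogonality of the signs. For a standard Gaussian vector $\zeta$,

$$
\mathbb Ee^{\eta^2/4}=\mathbb Ee^{\sum_i\varepsilon_i\langle\zeta,v_i\rangle/\sqrt2}\le\mathbb Ee^{\sum_i\langle\zeta,v_i\rangle^2/4}\le\mathbb Ee^{\zeta_1^2/4}=\sqrt2 .
$$

The first inequality is $\cosh x\le e^{x^2/2}$. The second is convexity, with weights $\|v_i\|^2$ and the remaining weight on $0$. ∎

Call the fibers of $c_j$ the *cells* at scale $j$. Cells at different scales need not be nested.

**Lemma A.2.** Each cell at scale $j$ has at least $q_j+1$ elements. In particular, scale $J$ has only one cell.

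*Proof.* By the scanning order, distinct centers satisfy $d(z_c,z_{c'})>2\max(r_j(c),r_j(c'))$. So every point within $r_j(c)$ of $z_c$ is strictly nearer to $z_c$ than to any other center. There are at least $q_j+1$ such indices, counting $c$. Finally, $q_J+1>N/2$. ∎

### A.2 Risk Decomposition via Repeated Averaging

Fix the pool, its tags, and vectors $\psi_1,\dots,\psi_N$ of norm at most 1. For $i\le n$, put $\xi_i=-\varepsilon_i\psi_i$ and $\xi_{n+i}=\varepsilon_i\psi_{n+i}$. Define

$$
T_\varepsilon(g)=\frac1n\sum_{l\le N}\langle g_l,\xi_l\rangle,\qquad \bar\xi=\frac1N\sum_{l\le N}\xi_l .
$$

Then $\mathbb E\|\bar\xi\|^2\le4n/N^2=1/n$.

**Proposition A.3.** There are random variables $\eta_{ji}\ge0$, not depending on $g$, with $\mathbb E\eta_{ji}^2\le1$ and $\mathbb Ee^{\eta_{ji}^2/4}\le\sqrt2$, such that every $g$ with finite slopes satisfies

$$
|T_\varepsilon(g)|\le16\,\Gamma\,\mathbb E_w[\sigma\eta]+2\|\bar g\|\,\|\bar\xi\|.\tag{4}
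$$

If $\Gamma=0$, the first term is read as zero.

*Proof.* **Step 1: Decomposition.** Let $\Pi_j$ be the $N\times N$ matrix that averages over the cells at scale $j$. Put $K_{-1}=I$, $K_j=\Pi_jK_{j-1}$ and $\Delta_j=(K_{j-1}-K_j)\xi$. These $K_j$ are doubly stochastic. Since scale $J$ has one cell, $K_J\xi$ is constantly $\bar\xi$. Hence $\xi_i=\bar\xi+\sum_j\Delta_j(i)$.

Because $\Delta_j=(I-\Pi_j)K_{j-1}\xi$, it sums to zero on each cell at scale $j$. Therefore

$$
T_\varepsilon(g)=\frac2N\sum_{j,i}\langle g_i-g_{c_j(i)},\Delta_j(i)\rangle+2\langle\bar g,\bar\xi\rangle.\tag{5}
$$

**Step 2: Size of the increments.** Let $j\ge1$, and let $Q$ be the cell of $i$ at scale $j-1$. The columns of $K_{j-2}$ sum to 1, so Lemma A.2 gives

$$
K_{j-1}(i,l)=\frac1{|Q|}\sum_{i'\in Q}K_{j-2}(i',l)\le\frac1{|Q|}\le4^{1-j}.
$$

The final bound is trivial for $j=0$. It also holds for the entries of $K_j$, which are averages of entries of $K_{j-1}$.

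Put $a_l=K_{j-1}(i,l)-K_j(i,l)$. Then $|a_l|\le4^{1-j}$ and $\sum_l|a_l|\le2$, so $\sum_la_l^2\le8\cdot4^{-j}$. Now

$$
\Delta_j(i)=\sum_{l\le n}\varepsilon_l\,(a_{n+l}\psi_{n+l}-a_l\psi_l),
$$

and the squared norms of these coefficients sum to at most $16\cdot4^{-j}$. So Lemma A.1 applies to $\eta_{ji}=2^j\|\Delta_j(i)\|/4$.

**Step 3: Combination.** The $(j,i)$ inner product in (5) has absolute value at most

$$
2r_j(i)\sigma_{ji}\cdot4\cdot2^{-j}\eta_{ji}=8N\Gamma\,w_{ji}\sigma_{ji}\eta_{ji}.
$$

Summing gives (4). ∎

### A.3 Controlling the Decomposed Terms

*Proof of Theorem 4.1.* Fix one encoder. Condition on all $N$ pairs and their tags, and take $\psi_l=\psi(y_l)$. For an arbitrary array $g$, put

$$
\operatorname{pen}(g)=32\Lambda(g)\Gamma+4\|\bar g\|/\sqrt n .
$$

**Step 1: Constant probability.** Consider the event that $\mathbb E_we^{\eta^2/4}\le e$ and $\|\bar\xi\|\le2/\sqrt n$. (If $\Gamma=0$, omit the first condition.) By Markov's inequality, it has probability at least $1-\sqrt2/e-1/4>e^{-2}$.

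On this event, take any $g$ with finite slopes and $\bar\sigma>0$. The probability vector $\nu=w\sigma/\bar\sigma$ has $\mathrm{KL}(\nu\|w)=\kappa$. The entropy inequality gives $\mathbb E_\nu\eta^2\le4(\kappa+1)$, so

$$
\mathbb E_w[\sigma\eta]=\bar\sigma\,\mathbb E_\nu\eta\le2\Lambda(g).
$$

The same bound is trivial when $\bar\sigma=0$. By (4), on this event $|T_\varepsilon(g)|\le\operatorname{pen}(g)$ for all $g$ at once.

**Step 2: High probability.** Let $\mathcal G$ consist of the arrays with finite slopes for which the $N$ numbers $\langle g_l,\psi_l\rangle$ lie in an interval of length 1. Define

$$
V(\varepsilon)=\sup_{g\in\mathcal G}\big(|T_\varepsilon(g)|-\operatorname{pen}(g)\big)\in[0,1].
$$

Flipping one sign changes $V$ by at most $2/n$. Step 1 and the lower-tail bound give

$$
e^{-2}\le\mathbb P(V=0)\le e^{-n(\mathbb EV)^2/2}.
$$

Thus $\mathbb EV\le2/\sqrt n$. The upper-tail bound then gives, for $t>0$,

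$$
\mathbb P\big(V(\varepsilon)>(2+\sqrt{2t})/\sqrt n\big)\le e^{-t}.\tag{6}
$$

**Step 3: Removing the signs.** Exchange the tagged pairs $i$ and $n+i$ whenever $\varepsilon_i=-1$. This preserves the joint law of the tagged pairs. Definitions 3.1–3.3 commute with permutations of the tagged pool. Hence $V(1,\dots,1)$ for the exchanged pool equals $V(\varepsilon)$ for the original pool. It follows that (6) holds for $V(1,\dots,1)$, with probability taken over the data and tags.

This event is uniform over $\mathcal G$, and the penalty is positively homogeneous. We may assume $B(F)>0$ and apply it to $g/B(F)$, where $g_l=\Psi(F(x_l))$. Write $\hat R_n'$ for the empirical risk on the second half of the pool. With probability at least $1-e^{-t}$,

$$
|\hat R_n'(F)-\hat R_n(F)|\le\operatorname{pen}(g)+B(F)(2+\sqrt{2t})/\sqrt n .
$$

**Step 4: Population risk.** The second half is independent of $F$. By Hoeffding's inequality, $|R(F)-\hat R_n'(F)|\le B(F)\sqrt{t/(2n)}$ with probability at least $1-2e^{-t}$. Take $t=\log((L+3)/\delta)$ and a union bound over this event and the $L+1$ encoders. Since $\sqrt2+1/\sqrt2<3$, we obtain (3). ∎

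### A.4 Recovering Dimension-Dependent Rates

**Lemma A.4.** For every fixed pool,

$$
\mathbb E_\varepsilon\sup_{\operatorname{Lip}f\le1}\frac1N\sum_{l\le N}\varepsilon_l\big(f(z_l)-\mu f\big)\ge\frac A{128}.
$$

*Proof.* **Step 1: Choosing a scale.** Let $j$ attain the maximum defining $A$. Write $r=r_j$ and $r'=r_{j-3}$, with $r'=0$ if $j<3$. Maximality gives $\sum_ir'(i)\le\frac18\sum_ir(i)$. Call $i$ *good* if $r(i)>0$ and $r'(i)\le r(i)/4$. The other indices contribute at most $4\sum_ir'(i)$ to $\sum_ir(i)$. Hence $\sum_{i\text{ good}}r(i)\ge N\bar r_j/2$.

**Step 2: Separated balls.** Scan the good indices in decreasing order of $r$. Keep $i$ if $d(z_i,z_c)\ge r(c)$ for every $c$ already kept. Each good $i$ then satisfies $d(z_i,z_c)<r(c)$ for some kept $c$ with $r(c)\ge r(i)$. Such an open ball contains at most $q_j\le4^j$ indices. Therefore

$$
\sum_{c\text{ kept}}r(c)\ge N\bar r_j/(2\cdot4^j).\tag{7}
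$$

For kept $c$, let $f_c(z)=(r(c)/2-d(z,z_c))_+$. If $c\ne c'$ and both $f_c(z)$ and $f_{c'}(z')$ are positive, then

$$
f_c(z)+f_{c'}(z')\le d(z_c,z_{c'})-d(z,z_c)-d(z',z_{c'})\le d(z,z').
$$

So the sets $\{f_c>0\}$ are disjoint, and every sum $\sum_c\pm f_c$ is 1-Lipschitz.

**Step 3: Gain from each ball.** Let $h=\max(1,4^{j-3})\le n$. Since $c$ is good, $f_c\ge r(c)/4$ at $h$ or more indices. Also $f_c=0$ at $N-q_j\ge h$ or more indices. Pair $h$ indices of each kind and use $(u-a)^2+a^2\ge u^2/2$. This gives

$$
\sum_l(f_c(z_l)-\mu f_c)^2\ge h\,r(c)^2/32 .
$$

By Khintchine's inequality,

$$
\mathbb E\Big|\sum_l\varepsilon_l(f_c(z_l)-\mu f_c)\Big|\ge\sqrt h\,r(c)/8\ge2^jr(c)/64 .
$$

Choose the sign of each $f_c$ to match the sign of its sum, add over $c$, and apply (7). ∎

*Proof of Theorem 4.2.* **(a)** Take $\psi_l=1$ in A.2, so that $\bar\xi=0$. Duality, Jensen's inequality and the exchange of $z_i$ with $z_{n+i}$ give

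$$
\mathbb EW_1(\mu,\hat\mu_n)\le\mathbb E\sup_{\operatorname{Lip}f\le1}T_\varepsilon\big((f(z_l))_l\big).
$$

All slopes here are at most 1, and $\mathbb E_\varepsilon\eta_{ji}\le1$. So (4) bounds the right side by $16\,\mathbb E\Gamma$.

Lemma A.4 and symmetrization give $\mathbb EA/128\le2\,\mathbb EW_1(\mu,\hat\mu_N)$. By convexity, $\mathbb EW_1(\mu,\hat\mu_N)\le\mathbb EW_1(\mu,\hat\mu_n)$. Finally, $\Gamma\le(J+1)A$.

**(b)** Fix $i$ and $q=q_j$. Among the other $2n-1$ indices, fix $2q-1$ disjoint groups of size $\lfloor n/q\rfloor$. Consider the distances from $z_i$ to these groups. Their median is at least $r_j(i)$, and at most $1/q$ times their sum. Hence $\mathbb Er_j(i)\le2\rho(\lfloor n/q\rfloor)$, which proves the first claim.

Since $\lfloor n/q_j\rfloor\ge n/(2\cdot4^j)$, the hypothesis on $\rho$ gives

$$
\mathbb E\Gamma\le2^{1+1/\beta}a\,n^{-1/\beta}\sum_{j\ge0}2^{-j(1-2/\beta)},
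$$

which proves the second claim. Testing duality with the distance to $\{z_1,\dots,z_n\}$ shows $\rho(n)\le\mathbb EW_1(\mu,\hat\mu_n)$. So for $\beta>2$, the statements $\rho(n)=O(n^{-1/\beta})$ and $\mathbb EW_1(\mu,\hat\mu_n)=O(n^{-1/\beta})$ are equivalent. The comparison with $d^*$ follows from the theorem of Weed and Bach.

**(c)** We round $\hat\mu_N$ to a measure whose weights are multiples of $1/m$. Start with free mass $1/N$ at each index. For $j=0,\dots,J$, do the following in each cell at scale $j$:

1. Move all free mass to the center.
2. Freeze there the largest possible multiple of $1/m$.
3. Spread the remainder evenly over the cell.

The total free mass is always a multiple of $1/m$, and scale $J$ has one cell. So no free mass remains at the end.

Put $x=N/m\ge2$. The largest free mass at an index never increases. For $1\le j\le J$, it is at most $1/(m4^{j-1})$ after scale $j-1$. Thus, both before and after scale $j$, it is at most $N^{-1}\min(1,x4^{1-j})$. Each move between $i$ and its center has length at most $2r_j(i)$. The total cost is therefore at most

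$$
4\sum_j\bar r_j\min(1,x4^{1-j})\le4A\sum_{j\ge0}\min(2^j,4x2^{-j})\le32A\sqrt x .
$$

Hence $b_m(\mu)\le\mathbb EW_1(\mu,\hat\mu_N)+32\sqrt{2n/m}\;\mathbb EA$. By (a), this is at most a universal multiple of $\sqrt{n/m}\;\mathbb EW_1(\mu,\hat\mu_n)$. ∎

*Proof of Corollary 4.3.* Fix $k$. Symmetrization and vector contraction bound the expected supremum of the gap by

$$
\frac{2\sqrt2M}n\,\mathbb E\sup_G\sum_{i\le n}\sum_{c\le C}\varepsilon_{ic}G_c(z_i).
$$

Apply A.2 with $g_l=G(z_l)$, and with $\psi_i=(\varepsilon_{ic})_c/\sqrt C$ and $\psi_{n+i}=0$ for $i\le n$. Multiplying $\psi_i$ by the independent sign $-\varepsilon_i$ does not change its law. By (4), the display is at most

$$
2\sqrt{2C}\,M\big(16\lambda_k\mathbb E\Gamma_k+2b/\sqrt n\big).
$$

Changing one training pair changes the supremum of the gap by at most $B/n$. Bounded differences and a union bound over $k$ give the inequality. The rate follows from Theorem 4.2(b). ∎

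### A.5 Details of Section 5

*Proof of Proposition 5.1.* The left side equals $\mathbb E\sup_{f\in\mathcal L}\frac1n\sum_{i\le n}\varepsilon_if(z_i)$. Splitting the pool into halves shows that this is at least the same expression with $N$ in place of $n$. For every 1-Lipschitz $f$, the function $f-\mu f$ lies in $\mathcal L$, so Lemma A.4 applies. For the last claim, combine $\mathbb EA\ge\mathbb E\bar r_0=\rho(2n-1)$ with Theorem 4.2(b) and the expectation bound in the preceding proof. ∎

*Proof of Proposition 5.2.* Put $\alpha=p/(p-2)$. For $l\ge0$, let $\Omega_l=(2^{-l}\mathbb Z\cap[0,1))^p$ and $\tau_l=(1-2^{-\alpha})2^{-l\alpha}$. Define

$$
\mu=\sum_{l\ge0}\tau_l\operatorname{Unif}(\Omega_l).
$$

**Step 1: The upper Wasserstein dimension.** Let $2<\beta<p$ and $\epsilon=2^{-l-1}$. Since $\beta/(\beta-2)>\alpha$, we have $\epsilon^{\beta/(\beta-2)}\le\tau_l/2$ for large $l$. A cover admissible in Definition 3.4 must then contain at least half of $\Omega_l$. Each of its sets contains at most one point of $\Omega_l$, so it has at least $2^{lp-1}$ sets. The limit superior is thus at least $p>\beta$. On the other hand, covering the whole cube shows that $\beta=p$ is admissible. So $d^*=p$.

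**Step 2: Neighbor distances.** For $z\in\Omega_l$ and $i\le l$, let $z^{(i)}$ be $z$ rounded down to $\Omega_i$. Then $\|z-z^{(i)}\|_1\le p2^{-i}$ and $z^{(l)}=z$. By considering the first $i$ for which $z^{(i)}$ is not sampled, we see that the distance from $z$ to a sample is at most

$$
2p\sum_{i\le l}2^{-i}\,\mathbf 1\{z^{(i)}\text{ is not sampled}\}.
$$

Each point of $\Omega_i$ has mass at least $\frac122^{-i(p+\alpha)}$, and $\sum_{l\ge i}\tau_l=2^{-i\alpha}$. Therefore

$$
\rho(m)\le2p\sum_{i\ge0}2^{-i(1+\alpha)}\exp\big(-\tfrac m2\,2^{-i(p+\alpha)}\big).
$$

Split the sum where $2^{i(p+\alpha)}=m$. Use $e^{-u}\le1/u$ for smaller $i$ and $e^{-u}\le1$ for larger $i$. Both parts are geometric sums of order $m^{-(1+\alpha)/(p+\alpha)}=m^{-2/p}$. Apply Theorem 4.2(b) with $\beta=p/2>2$. ∎

*Proof of Proposition 5.3.* Let $a=\lfloor n/(2m)\rfloor$. For each of the $m$ points $v$, let $U_v$ be the sum of the first $a$ training labels seen at $v$. If fewer than $a$ are seen, complete the sum with independent fair signs. Divide the points into fixed blocks of size $s$. In each block, select a maximizer of $U_v$, breaking ties uniformly at random. Let $F$ be the indicator of the selected points.

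**Step 1: Upper bounds.** The $U_v$ are i.i.d. and independent of the pool inputs and tags. Given those inputs and tags, $\mathbb EF(v)=1/s$ for every $v$. Every nonzero $r_j(i)$ equals 1, so the conditional mean of $\bar\sigma$ is at most $1/s$.

The function $u\mapsto u\sqrt{1+\log(1/u)}$ is increasing and concave on $[0,1]$. By (2) and Jensen's inequality, the conditional mean of $\Lambda$ is at most $s^{-1}\sqrt{1+\log s}$.

Also $\rho(l)=(1-1/m)^l\le\min(1,m/l)$. Theorem 4.2(b) then gives

$$
\mathbb E\Gamma\le2\sum_{j\ge0}\min(2^{-j},2^{j+1}m/n)\le c'\sqrt{m/n}.
$$

Since $\Gamma$ depends only on the inputs, both upper bounds follow.

**Step 2: Lower bound.** The gap equals $\frac1n\sum_{i\le n}y_iF(x_i)$. Condition on the inputs, and let $n_v$ be the number of training inputs at $v$. Labels not used in any $U_v$ are independent of $F$ and contribute zero in expectation. The $a$ signs in $U_v$ play symmetric roles. So the labels at $v$ contribute $\frac{\min(n_v,a)}{na}\,\mathbb E[U_vF(v)]$.

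Sum over $v$ and average over the inputs. Labeling one block $1,\dots,s$, we get

$$
\mathbb E[R(F)-\hat R_n(F)]=\frac m{sn}\cdot\frac{\mathbb E\min(n_1,a)}a\cdot\mathbb E\max_{v\le s}U_v .
$$

Let $n\to\infty$ with $m$ fixed. The middle factor tends to 1. By the central limit theorem and boundedness in $L^2$, the quantity $a^{-1/2}\,\mathbb E\max_{v\le s}U_v$ tends to the expected maximum of $s$ independent standard Gaussians. That limit is at least $c\sqrt{\log s}$. Since $a\sim n/(2m)$, the claim follows. ∎
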